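# Karhunen-Loève expansions of detrended weighted Wiener processes, with a converse

Claude

*Autonomous unpublished manuscript*

**Abstract:** For $\gamma>-1$, let $X_\gamma(t)=|1+2\gamma|^{-1/2}W(t^{1+2\gamma})$, read as $W(\log(1/t))$ when $\gamma=-\frac12$. We subtract from $X_\gamma$ its least squares fit on $[0,1]$ by the powers $t^{p+j(2+2\gamma)}$, $0\le j<m$, where either $p=0$, or $p=1+2\gamma$ and $\gamma>-\frac34$. For every $m\ge1$, we obtain the Karhunen-Loève expansion of the residual in closed form, and show that its $L^2$ norm has the law of a multiple of the $L^2$ norm of a weighted Brownian bridge. A theorem of Deheuvels is the case $m=1$, $p=0$, $\gamma>-\frac12$. We prove that no other finite, nonempty family of square integrable powers leads to such an identity (for $\gamma=-\frac12$, among the families containing the constant). This converse rests on an inverse theorem: a centered, mean-square continuous Gaussian process, self-similar with a given index $H>-\frac12$, is determined in law by the law of its $L^2[0,1]$ norm.

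## 1. Introduction and results

### 1.1. From mean-centering to trends of arbitrary order

Throughout, $W$ is a standard Wiener process and $B$ a standard Brownian bridge. All processes are real, centered, Gaussian and measurable. If $E\int_0^1\zeta^2(t)dt<\infty$, the process $\zeta$ has a Karhunen-Loève [KL] expansion

$$(1.1)\qquad \zeta(t)\stackrel{\rm law}{=}\sum_k\omega_k\sqrt{\lambda_k}\,e_k(t).$$

Here the $\omega_k$ are independent $N(0,1)$ variables, $\lambda_1\ge\lambda_2\ge\dots>0$ are the positive eigenvalues of the covariance operator on $L^2[0,1]$, and the $e_k$ are orthonormal eigenfunctions. We write $\zeta_1\stackrel{\rm Quad}{=}\zeta_2$ when the two $L^2[0,1]$ norms have the same law. This holds if and only if the two eigenvalue sequences agree ([6], Theorem 1.2).

For $\mu>-1$, let $z_{\mu,1}<z_{\mu,2}<\cdots$ be the positive zeros of the Bessel function

$$(1.2)\qquad J_\mu(z)=\sum_{n\ge0}\frac{(-1)^n(z/2)^{2n+\mu}}{n!\,\Gamma(n+\mu+1)}.$$

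The following is contained in Theorem 1.4 of Deheuvels and Martynov [7].

**Fact 1.1.** *If $\delta>-1$ and $\mu=1/(2+2\delta)$, the KL eigenvalues of $t^\delta B(t)$ are $(2\mu/z_{\mu,k})^2$, $k\ge1$.*

For $\gamma>-1$, put $\nu=1/(2+2\gamma)$ and define the *weighted Wiener process*

$$(1.3)\qquad X_\gamma(t)=\frac{W(t^{1+2\gamma})}{\sqrt{|1+2\gamma|}}\quad(\gamma\ne-\tfrac12),\qquad X_{-1/2}(t)=W\big(\log(1/t)\big).$$

Deheuvels ([6], Theorem 1.3) found the KL expansion of $X_\gamma(t)-\int_0^1X_\gamma(u)du$ for $\gamma>-\frac12$. Its eigenvalues are $(2\nu/z_{\nu,k})^2$, so that its norm has the law of the norm of $t^\gamma B(t)$.

Mean-centering removes the least squares fit by a constant. We ask which fits by several powers of $t$ preserve this Bessel structure. Given $\mathbf p=(p_1,\dots,p_m)$, let $\Sigma_{\mathbf p}f$ denote $f$ minus its orthogonal projection, in $L^2[0,1]$, onto the span of $t^{p_1},\dots,t^{p_m}$. Here is the answer in its simplest form.

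**Theorem 1.1.** *Let $\gamma>-\frac12$ and $0=p_1<\dots<p_m$. There exist $C>0$ and $\delta>-1$ with $\Sigma_{\mathbf p}X_\gamma\stackrel{\rm Quad}{=}Ct^\delta B(t)$ if and only if $p_j=(j-1)(2+2\gamma)$ for all $j$. In that case, with $\mu=\nu+2m-2$,*

$$(1.4)\qquad\int_0^1\big\{\Sigma_{\mathbf p}X_\gamma(t)\big\}^2dt\stackrel{\rm law}{=}\frac{\nu^2}{\mu^2}\int_0^1t^{\frac1\mu-2}B^2(t)\,dt\stackrel{\rm law}{=}\sum_{k\ge1}\Big\{\frac{2\nu}{z_{\mu,k}}\Big\}^2\omega_k^2 .$$

This is a special case of Theorems 1.4 and 1.5, which also give the eigenfunctions, the range $\gamma>-1$, and a second family of trends.

**Remark 1.1.** (1) For $m=1$, the first identity in (1.4) is an instance of the Fubini duality of Donati-Martin and Yor [8]. Nazarov and Nikitin ([13], Theorem 3.1) prove it for a general square integrable weight. In their concluding remarks, they suggest using Hardy-type operators to find further identities. Operators of this kind appear in our Section 2.2.

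(2) Trends of higher order have been studied without weight. The Wiener process detrended by all polynomials of degree at most $n$ is treated in [2] and [1], in connection with MacNeill's bridges [11]. Integrated versions are treated in [14] and [13]. For $n\ge1$, the eigenvalues of the detrended Wiener process are $(2z_{n-1/2,k})^{-2}$ and $(2z_{n+1/2,k})^{-2}$. They correspond to the two families of Theorem 1.4 at $\gamma=0$, through the splitting of $W(\cdot)-W(\frac12)$ into its independent even and odd parts about $\frac12$. The case $\gamma=0$ of Theorem 1.4 is therefore essentially known. To our knowledge, the weighted expansions of higher order, the converse and the inverse theorem below are new.

Section 1.2 states the inverse theorem for self-similar processes. In Section 1.3, it is used to describe all the identities $\stackrel{\rm Quad}{=}$ between such processes after detrending by powers. Section 1.4 contains the KL expansions and their converse. The proofs occupy Section 2.

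### 1.2. The $L^2$ norm of a self-similar process

For $H>-\frac12$, let $\mathcal S_H$ be the class of mean-square continuous processes $\{X(t):t>0\}$ such that

$$E\big(X(\theta s)X(\theta t)\big)=\theta^{2H}E\big(X(s)X(t)\big)\quad\text{for all }\theta,s,t>0.$$

For $\gamma\neq-\frac12$, we have $X_\gamma\in\mathcal S_{\gamma+1/2}$. Fractional Brownian motions and integrated Wiener processes are other examples. KL expansions always refer to the restriction to $(0,1]$.

In general, the law of the norm determines only the eigenvalues. Within $\mathcal S_H$, it determines the process.

**Theorem 1.2.** *Fix $H>-\frac12$.*

(i) *The KL eigenvalues of any $X\in\mathcal S_H$ are simple. The eigenfunctions are continuous on $(0,1]$, and $e_k^2(1)=1+2H$ for every $k$.*

(ii) *For $X_1,X_2\in\mathcal S_H$, we have $X_1\stackrel{\rm Quad}{=}X_2$ if and only if $X_1\stackrel{\rm law}{=}X_2$.*

(iii) *Every strictly decreasing, summable sequence of positive numbers, finite or infinite, is the KL eigenvalue sequence of some $X\in\mathcal S_H$.*

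**Remark 1.2.** The proof recovers the generator of the scaling semigroup from the eigenvalues, by means of a rank-one commutation relation. Such relations, known as Lyapunov equations, are central to the inverse spectral theory of Hankel operators [12, 15]. Up to a constant factor, the matrix (2.3) below is the Lax matrix of the hyperbolic Calogero-Moser system at zero momenta. For finitely many eigenvalues, the correspondence in (ii)–(iii) is a form of Ruijsenaars' duality [16]. For infinitely many, one must show that the matrix determines the generator, and this is done in Lemma 2.2. For fractional Brownian motion, the boundary value in (i) appears in the asymptotics of [5].

### 1.3. Detrended self-similar processes

A list $\mathbf p=(p_1,\dots,p_m)$ of complex numbers, possibly with repetitions, is called *admissible* if it is invariant under conjugation, multiplicities included, and $\operatorname{Re}p_j>-\frac12$ for all $j$. Consider the functions $t^p(\log t)^n$, where $p$ occurs in $\mathbf p$ and the integer $n\geq0$ is less than its multiplicity. Let $\mathcal E_{\mathbf p}$ be the $m$-dimensional space of real functions in their span, and let $\Sigma_{\mathbf p}$ be the orthogonal projection of $L^2[0,1]$ onto $\mathcal E_{\mathbf p}^\perp$. This agrees with the earlier notation.

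For $X\in\mathcal S_H$, set $\nu=1/(1+2H)$. For $X_\gamma$, this is the value of $\nu$ fixed in Section 1.1. The Lamperti transform [10], normalized as

$$(1.5)\qquad Y(x)=\sqrt\nu\,e^{\nu Hx}X(e^{-\nu x}),\qquad x\in\mathbb R,$$

is stationary. Its spectral measure $\rho_X$ is defined by $E(Y(x)Y(0))=\int e^{i\tau x}\rho_X(d\tau)$. For admissible $\mathbf p$, put

$$(1.6)\qquad c_j=\nu(p_j-H),\qquad\rho_{X,\mathbf p}(d\tau)=\prod_{j=1}^m\frac{\tau^2+c_j^2}{\tau^2+(c_j+1)^2}\;\rho_X(d\tau).$$

Note that $\operatorname{Re}c_j>-\frac12$.

**Theorem 1.3.** *Let $X\in\mathcal S_H$ and $X'\in\mathcal S_{H'}$, with $H,H'>-\frac12$, and let $\mathbf p,\mathbf p'$ be admissible. Then the conclusions of Theorem 1.2(i) hold for $\Sigma_{\mathbf p}X$, and*

$$(1.7)\qquad\Sigma_{\mathbf p}X\stackrel{\rm Quad}{=}\Sigma_{\mathbf p'}X'\quad\Longleftrightarrow\quad\rho_{X,\mathbf p}=\rho_{X',\mathbf p'}.$$

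**Remark 1.3.** For $\mathbf p=(0)$ and $H\ne0$, the multiplier in (1.6) never vanishes. Deheuvels' identity is thus a characterization. For $\gamma>-\frac12$, the only $X\in\mathcal S_{\gamma+1/2}$ with $X(t)-\int_0^1X(u)du\stackrel{\rm Quad}{=}t^\gamma B(t)$ is, in law, $X_\gamma$.

### 1.4. Detrended weighted Wiener processes

Let $\gamma>-1$ and $\nu=1/(2+2\gamma)$. For $m\ge1$, consider the lists

$$(1.8)\qquad p_j=p+(j-1)(2+2\gamma),\qquad j=1,\dots,m,$$

where $p$, and an associated parameter $\alpha>-1$, are given by one of

$$(1.9)\qquad\begin{aligned}&\text{(I)}&&p=0,&&\alpha=\nu-1;\\&\text{(II)}&&p=1+2\gamma,&&\alpha=1-\nu,\quad\text{provided that }\gamma>-\tfrac34.\end{aligned}$$

The proviso in (II) says that $t^p\in L^2[0,1]$. We denote by $P_j^{(0,\alpha)}$ the Jacobi polynomials, with $P_j^{(0,\alpha)}(1)=1$.

**Theorem 1.4.** *Let $\gamma>-1$, let $\mathbf p$ be given by (1.8)–(1.9), and set $\mu=\alpha+2m-1>0$ and $z_k=z_{\mu,k}$. The KL expansion of $\Sigma_{\mathbf p}X_\gamma$ has eigenvalues*

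$$(1.10)\qquad\lambda_k=\Big\{\frac{2\nu}{z_k}\Big\}^2,\qquad k\ge1,$$

*and orthonormal eigenfunctions*

$$(1.11)\qquad\begin{aligned}e_k(t)=\frac{t^{\frac1{2\nu}-\frac12}}{\sqrt\nu\,J_{\mu-1}(z_k)}\Big\{&J_\alpha\big(z_kt^{\frac1{2\nu}}\big)\\&-\frac{2\,t^{\frac\alpha{2\nu}}}{z_k}\sum_{j=0}^{m-2}(-1)^j(\alpha+2j+1)J_{\alpha+2j+1}(z_k)\,P_j^{(0,\alpha)}\big(2t^{\frac1\nu}-1\big)\Big\}.\end{aligned}$$

*Consequently,*

$$(1.12)\qquad\Sigma_{\mathbf p}X_\gamma\stackrel{\rm Quad}{=}\frac\nu\mu\,t^{\frac1{2\mu}-1}B(t).$$

For $m=1$ the sum in (1.11) is empty, and family (I) with $\gamma>-\frac12$ gives Theorem 1.3 of [6]. The range $\gamma>-1$ is the whole range in which $E\int_0^1X_\gamma^2(t)dt<\infty$. Our next theorem shows that the list of trends cannot be enlarged.

**Theorem 1.5.** *Let $\gamma>-1$, and let $\mathbf p$ be an admissible list of length $m\ge1$. If $\gamma=-\frac12$, assume that $0$ occurs in $\mathbf p$. The following are equivalent.*

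(a) *$\Sigma_{\mathbf p}X_\gamma\stackrel{\rm Quad}{=}Ct^\delta B(t)$ for some $C>0$ and $\delta>-1$.*

(b) *The KL eigenvalues of $\Sigma_{\mathbf p}X_\gamma$ are $(2\sigma/z_{\mu,k})^2$, $k\geq1$, for some $\sigma>0$ and $\mu>-1$.*

(c) *Up to its order, $\mathbf p$ is given by (1.8)–(1.9).*

**Remark 1.4.** A converse requires some restriction on the trend space. Let $O$ be an orthogonal operator that changes the signs of some KL eigenfunctions of $X_\gamma$ and fixes the others. Then $OX_\gamma\stackrel{\rm law}{=}X_\gamma$, so that the trend spaces $\mathcal E$ and $O\mathcal E$ give the same eigenvalues.

For other powers, a routine finite-rank computation, combined with Theorem 1.3, gives the expansion in a less explicit form. The following statement covers ordinary polynomial trends. We write $(a)_n=\Gamma(a+n)/\Gamma(a)$.

**Proposition 1.1.** *Let $\gamma>-\frac12$ and $0=p_1<\dots<p_m$. For $\lambda>0$, set*

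$$f_j(t;\lambda)=\sum_{n\ge0}\frac{(-\nu^2/\lambda)^n\,t^{p_j+n/\nu}}{(\nu p_j+\nu)_n(\nu p_j+1)_n},\qquad N_{ij}(\lambda)=\int_0^1t^{p_i}f_j(t;\lambda)dt.$$

*The KL eigenvalues of $\Sigma_{\mathbf p}X_\gamma$ are the positive roots of $\det N(\lambda)$, each counted once. The kernel of $N(\lambda_k)$ is a line, and $e_k=\sum_ja_jf_j(\cdot;\lambda_k)$, where $(a_j)$ is the point of this line for which $e_k(1)=\nu^{-1/2}$.*

## 2. Proofs

### 2.1. Proof of Theorem 1.2

Let $L=L^2\big((0,\infty),e^{-x}dx\big)$. Since $2\nu H=1-\nu$, the map

$$(2.1)\qquad Uf(x)=\sqrt\nu\,e^{\nu Hx}f(e^{-\nu x})$$

is unitary from $L^2[0,1]$ onto $L$. Formula (1.5) is a bijection between $\mathcal S_H$ and the mean-square continuous stationary processes. The KL expansion of $Y$ in $L$ has the same eigenvalues as that of $X$, and has eigenfunctions $g_k=Ue_k$, with $g_k(0)=\sqrt\nu\,e_k(1)$. We therefore work with $Y$.

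Let $\mathcal H$ be the closed real span of $\{Y(x):x\ge0\}$, with the covariance as inner product, and let $w=Y(0)$. The shifts $S(x)Y(y)=Y(x+y)$, $x\ge0$, define a strongly continuous semigroup of isometries of $\mathcal H$. Denote its generator by $A$.

The map $R:\mathcal H\to L$, $Ru=\langle u,Y(\cdot)\rangle$, is Hilbert-Schmidt. It is injective, because $Ru$ is continuous and the $Y(x)$ span $\mathcal H$. The covariance operator of $Y$ is $RR^*$. Its positive eigenvalues are those of $G=R^*R$, which is given by

$$(2.2)\qquad Gu=\int_0^\infty e^{-y}\langle u,Y(y)\rangle Y(y)\,dy.$$

Thus $\mathcal H$ has an orthonormal basis $(\xi_k)$ with $G\xi_k=\lambda_k\xi_k$, and $g_k=R\xi_k/\sqrt{\lambda_k}$ is bounded and continuous on $[0,\infty)$.

**Lemma 2.1.** *The $\lambda_k$ are distinct, and the signs of the $\xi_k$ may be chosen so that $\langle\xi_k,w\rangle=\sqrt{\lambda_k}$. With this choice, each $\xi_l$ lies in the domain of $A$, and $A\xi_l=\sum_kM_{kl}\xi_k$, where*

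$$(2.3)\qquad M_{kl}=\frac{\sqrt{\lambda_k\lambda_l}}{\lambda_k-\lambda_l}\quad(k\ne l),\qquad M_{kk}=0.$$

*Proof.* Let $G\xi=\lambda\xi$ with $\|\xi\|=1$. Take $u=S(x)\xi$ in (2.2), and split the integral at $y=x$. As $S(x)$ is an isometry, the part over $(x,\infty)$ equals $e^{-x}S(x)G\xi=e^{-x}\lambda S(x)\xi$. By continuity, the part over $(0,x)$ is $x\langle\xi,w\rangle w+o(x)$. Hence, in norm, as $x\downarrow0$,

$$(2.4)\qquad(G-\lambda)S(x)\xi=x\big\{\langle\xi,w\rangle w-\lambda\xi\big\}+o(x).$$

Let $\Pi$ be the orthogonal projection onto $\ker(G-\lambda)$. It annihilates the left side of (2.4), so that $\langle\xi,w\rangle\Pi w=\lambda\xi$. Every unit eigenvector is thus a multiple of $\Pi w$, and $\lambda$ is simple. Taking the inner product with $\xi$ gives $\langle\xi,w\rangle^2=\lambda$. We choose the sign for which $\langle\xi,w\rangle=\sqrt\lambda$.

Write $S(x)\xi=a(x)\xi+v(x)$, with $v(x)\perp\xi$. Since $G$ is compact and $\lambda>0$ is simple, $G-\lambda$ has a bounded inverse on $\xi^\perp$. By (2.4),

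$$v(x)/x\longrightarrow(G-\lambda)^{-1}\big(\sqrt\lambda\,w-\lambda\xi\big).$$

Moreover, $a(x)$ is real, tends to $1$, and satisfies $a^2(x)=1-\|v(x)\|^2$. Hence $a(x)=1+O(x^2)$. It follows that $A\xi$ exists and equals the displayed limit. Inserting $w=\sum_k\sqrt{\lambda_k}\,\xi_k$ gives (2.3). □

Now let $\lambda_1>\lambda_2>\dots>0$ be any summable sequence, finite or infinite, and define $M$ by (2.3). This matrix is skew-symmetric. Its rows and columns lie in the real space $\ell^2$, because $\inf_{l\ne k}|\lambda_k-\lambda_l|>0$ for each $k$. Thus $Mu$ is defined coordinatewise for all $u\in\ell^2$, and $M$ maps the space $D$ of finitely supported sequences into $\ell^2$.

We use the Lumer-Phillips theorem in the following form (see [9], Theorem II.3.15).

**Fact 2.1.** *Let $M$ be an operator on a dense subspace $D$ of a real Hilbert space. If $\langle Mu,u\rangle\le0$ on $D$ and $(I-M)D$ is dense, then $M$ is closable, and its closure generates a strongly continuous semigroup of contractions.*

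**Lemma 2.2.** *The closure $\overline M$ of $M|_D$ generates a semigroup $S_0(\cdot)$ of isometries of $\ell^2$. Moreover, whenever $u$ and $Mu$ belong to $\ell^2$,*

$$(2.5)\qquad2\sum_k\lambda_ku_k(Mu)_k=\Big(\sum_k\sqrt{\lambda_k}\,u_k\Big)^2-\sum_k\lambda_ku_k^2.$$

*Proof.* Let $u,Mu\in\ell^2$, and put $v_k=\sqrt{\lambda_k}\,u_k$. By the Cauchy-Schwarz inequality, $\sum|v_k|<\infty$. Let $\chi$ be a nondecreasing Lipschitz function on $[0,\infty)$ with $\chi(0)=0$. We claim that

$$(2.6)\qquad2\sum_k\chi(\lambda_k)u_k(Mu)_k=\sum_{k\ne l}\frac{\chi(\lambda_k)-\chi(\lambda_l)}{\lambda_k-\lambda_l}\,v_kv_l.$$

Suppose first that $\chi$ vanishes near $0$. The double series $\sum_{k\ne l}\chi(\lambda_k)v_kv_l/(\lambda_k-\lambda_l)$ then involves finitely many values of $k$ and converges absolutely. Symmetrizing it in $k,l$ gives (2.6). In general, apply this to $(\chi-\eta)_+$ and let $\eta\downarrow0$. The Lipschitz constants stay bounded, so dominated convergence applies on both sides.

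The choice $\chi(\lambda)=\lambda$ gives (2.5). The choice $\chi(\lambda)=\lambda/(\lambda+\varepsilon)$ gives

$$2\sum_k\frac{\lambda_k}{\lambda_k+\varepsilon}\,u_k(Mu)_k=\varepsilon\Big(\sum_k\frac{v_k}{\lambda_k+\varepsilon}\Big)^2-\sum_k\frac{\varepsilon\lambda_k}{(\lambda_k+\varepsilon)^2}\,u_k^2.$$

The first term on the right is nonnegative. The second tends to $0$ as $\varepsilon\downarrow0$, by dominated convergence. Therefore

$$(2.7)\qquad\langle u,Mu\rangle\ge0\quad\text{whenever }u,Mu\in\ell^2.$$

If $u$ is orthogonal to $(I-M)D$, skew-symmetry gives $Mu=-u$, and (2.7) forces $u=0$. Hence $(I-M)D$ is dense. Since $\langle Mu,u\rangle=0$ on $D$, Fact 2.1 applies. The relation $\langle\overline Mu,u\rangle=0$ extends to the domain of $\overline M$, so that $\|S_0(x)u\|$ is constant in $x$. □

*Proof of Theorem 1.2.* (i) By Lemma 2.1, the eigenvalues are simple and $g_k(0)=\langle\xi_k,w\rangle/\sqrt{\lambda_k}=1$. Thus $e_k^2(1)=1/\nu=1+2H$.

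(ii) Identify $\mathcal H$ with $\ell^2$ through the basis $(\xi_k)$, so that $w=(\sqrt{\lambda_k})$. The generator $A$ is closed and, by Lemma 2.1, extends $M|_D$. Hence it extends $\overline M$. Both operators generate contraction semigroups, so $I-\overline M$ is onto and $I-A$ is injective. It follows that $A=\overline M$, and

$$(2.8)\qquad E\big(Y(x)Y(0)\big)=\langle S_0(|x|)w,w\rangle,\qquad x\in\mathbb R.$$

The right side depends only on $(\lambda_k)$, which is determined by the law of the norm. The other implication is trivial.

(iii) Given $(\lambda_k)$, take $S_0$ from Lemma 2.2 and $w=(\sqrt{\lambda_k})$. Let $r(x)$ be the right side of (2.8). It is continuous, and $r(x-y)=\langle S_0(x)w,S_0(y)w\rangle$ for $x,y\ge0$. Hence $r$ is the covariance of a stationary process. The covariance operator of this process in $L$ is $R_0R_0^*$, where $R_0u=\langle u,S_0(\cdot)w\rangle$. It suffices to show that $R_0^*R_0=\Lambda:=\operatorname{diag}(\lambda_k)$.

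The adjoint of $\overline M$ is $-M$, on the domain $\{u\in\ell^2:Mu\in\ell^2\}$. For $u$ in this domain, $u(x)=S_0(x)^*u$ stays in the domain and satisfies $u'(x)=-Mu(x)$. By (2.5),

$$\frac d{dx}\Big\{e^{-x}\langle\Lambda u(x),u(x)\rangle\Big\}=-e^{-x}\langle w,u(x)\rangle^2=-e^{-x}\{R_0u(x)\}^2.$$

Integration over $(0,\infty)$ gives $\langle\Lambda u,u\rangle=\|R_0u\|_L^2$. As the domain is dense, $R_0^*R_0=\Lambda$. □

### 2.2. Proof of Theorem 1.3

We replace detrending, which destroys stationarity, by a filter that preserves it. The device is a continuous form of the recursive residuals of [4], and is closely related to the Müntz transforms of [3].

For $\operatorname{Re}c>-\frac12$, define, on the complexification of $L$,

$$F_cg(x)=g(x)-(c+\bar c+1)\int_0^\infty e^{-(\bar c+1)y}g(x+y)\,dy.$$

Set $F=F_{c_1}\cdots F_{c_m}$, with $c_j$ as in (1.6). For $\operatorname{Re}q>-\frac12$, the operator $F_c$ multiplies $e^{-qx}$ by $(q-c)/(q+\bar c+1)$. Since the list $(c_j)$ is invariant under conjugation,

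$$(2.9)\qquad Fe^{-qx}=\Phi(q)e^{-qx},\qquad\Phi(q)=\prod_{j=1}^m\frac{q-c_j}{q+c_j+1}.$$

We may write $Fg(x)=\int g(x+y)\kappa(dy)$, where $\kappa$ is a measure of finite total variation on $[0,\infty)$ with Laplace transform $\Phi$. This measure is real, because $\Phi$ is real on the real axis. Let $Q=U\Sigma_{\mathbf p}U^{-1}$.

**Lemma 2.3.** *The adjoint $F^*$ is an isometry of $L$, and $F^*F=Q$. If $g\in L$ is continuous on $[0,\infty)$, then so is $F^*g$, and $F^*g(0)=g(0)$.*

*Proof.* By Fubini's theorem,

$$F_c^*g(x)=g(x)-(c+\bar c+1)\int_0^xe^{-c(x-y)}g(y)\,dy,$$

which proves the last assertion. By the Paley-Wiener theorem, the Laplace transform $\hat g(s)=\int_0^\infty e^{-sx}g(x)dx$ identifies $L$ with the Hardy space of the half-plane $\operatorname{Re}s>\frac12$. There, $F_c^*$ is multiplication by $(s-\bar c-1)/(s+c)$, the Blaschke factor with zero $\bar c+1$. Hence $F^*$ is an isometry, and its range consists of those $g$ for which $\hat g$ vanishes at the points $\bar c_j+1$, with their multiplicities.

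Now $\hat g^{(n)}(\bar c+1)=(-1)^n\langle g,x^ne^{-cx}\rangle_L$, and $U$ maps $t^{p_j}(\log t)^n$ to a nonzero multiple of $x^ne^{-c_jx}$. The range of $F^*$ is therefore $(U\mathcal E_{\mathbf p})^\perp$, and $F^*F$ is the orthogonal projection onto it. □

*Proof of Theorem 1.3.* The process $Z(x)=\int Y(x+y)\kappa(dy)$ is stationary and mean-square continuous. Its spectral measure is $|\Phi(-i\tau)|^2\rho_X(d\tau)=\rho_{X,\mathbf p}(d\tau)$. As elements of $L$, we have $Z=FY$ and, by Lemma 2.3,

$$(2.10)\qquad U\Sigma_{\mathbf p}X=QY=F^*Z.$$

Let $(\lambda_k,g_k)$ be the KL eigenpairs of $Z$ in $L$. Since $F^*$ is an isometry, those of $\Sigma_{\mathbf p}X$ are

$$(2.11)\qquad\big(\lambda_k,\;U^{-1}F^*g_k\big).$$

Theorem 1.2(i) and the last assertion of Lemma 2.3 give the first claim. By (2.8), two stationary processes have the same eigenvalues in $L$ if and only if they have the same spectral measure. This gives (1.7). □

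### 2.3. Proof of Theorems 1.1, 1.4 and 1.5

From now on, $H=\gamma+\frac12$ and $b=\nu H=\frac12(1-\nu)$. Let $Y=UX_\gamma$ and $Z=FY$.

**Lemma 2.4.** *Under the assumptions of Theorem 1.5, $Z$ is the restriction to $[0,\infty)$ of a stationary process with spectral density*

$$(2.12)\qquad\frac{\nu^2}{2\pi(\tau^2+b^2)}\prod_{j=1}^m\frac{\tau^2+c_j^2}{\tau^2+(c_j+1)^2},$$

*and the KL eigenpairs of $\Sigma_{\mathbf p}X_\gamma$ are given by (2.11).*

*Proof.* For $\gamma\ne-\frac12$, formulas (1.3) and (1.5) show that $Y$ has covariance $\nu^2e^{-|bx|}/(2|b|)$. Its spectral density is $\nu^2/\{2\pi(\tau^2+b^2)\}$, and Section 2.2 applies.

For $\gamma=-\frac12$, we have $\nu=1$, $b=0$ and $Y=W$, and one of the $c_j$ is $0$. The filters $F_{c_j}$ commute, so we may apply $F_0$ first. The process

$$F_0W(x)=-\int_x^\infty e^{-(y-x)}dW(y)$$

is stationary, with spectral density $1/\{2\pi(\tau^2+1)\}$. Applying the remaining filters gives (2.12). The identity (2.10) holds pathwise, so (2.11) remains valid. □

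The next lemma is the KL expansion of $t^\delta W(t)$, due to [7], written in logarithmic time. We include its short proof.

**Lemma 2.5.** *Let $\sigma>0$, $\mu>-1$ and $\beta=\frac12(\mu+1)$. The stationary process with spectral density $\sigma^2/\{2\pi(\tau^2+\beta^2)\}$ has, in $L$, the KL eigenpairs*

$$\lambda_k=\Big\{\frac{2\sigma}{z_{\mu,k}}\Big\}^2,\qquad g_k(x)=\frac{J_{\mu+1}(z_{\mu,k}e^{-x/2})}{J_{\mu+1}(z_{\mu,k})}.$$

*Proof.* The covariance is $\sigma^2e^{-\beta|x|}/(2\beta)$. The covariance operator therefore maps a bounded continuous $g$ to the unique bounded solution $u$ of

$$\beta^2u-u''=\sigma^2e^{-x}g,\qquad u'(0)=\beta u(0).$$

Put $z=2\sigma/\sqrt\lambda$. The eigenfunctions for $\lambda>0$ are the bounded solutions of $\beta^2g-g''=\frac14z^2e^{-x}g$ with $g'(0)=\beta g(0)$. In the variable $ze^{-x/2}$, this is Bessel's equation of order $2\beta>0$. Its bounded solutions are the multiples of $J_{2\beta}(ze^{-x/2})$. The boundary condition reads

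$$0=zJ_{2\beta}'(z)+2\beta J_{2\beta}(z)=zJ_\mu(z).$$

By Lemma 2.1, an eigenfunction has unit norm when $g(0)=1$. □

*Proof of Theorem 1.4.* Under (1.8)–(1.9), we have $c_j=\frac\alpha2+j-1$, with $c_1=-b$ in case (I) and $c_1=b$ in case (II). The expression (2.12) telescopes to

$$\frac{\nu^2}{2\pi(\tau^2+\beta^2)},\qquad\beta=\frac\alpha2+m=\frac{\mu+1}2.$$

Lemmas 2.4 and 2.5 give (1.10), and Fact 1.1 then gives (1.12).

It remains to compute $F^*g_k$. Write $z=z_k$ and $s=e^{-x}$, so that $L$ becomes $L^2((0,1),ds)$. Let $\varphi=J_\alpha(z\sqrt s)$. Since $\alpha>-1$, the series (1.2) for $\varphi$, in the powers $s^{n+\alpha/2}$, converges in $L$. By (2.9), $F$ multiplies the $n$-th term by

$$\Phi\big(n+\tfrac\alpha2\big)=\prod_{j=0}^{m-1}\frac{n-j}{n+\alpha+j+1}.$$

This vanishes for $n<m$, and equals $n!\,\Gamma(n+\alpha+1)/\{(n-m)!\,\Gamma(n+\alpha+m+1)\}$ for $n\ge m$. Shifting the index by $m$, we obtain

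$$F\varphi=(-1)^mJ_{\alpha+2m}(z\sqrt s)=(-1)^mJ_{\mu+1}(z)\,g_k.$$

As $J_\mu(z)=0$, the three-term recurrence gives $J_{\mu+1}(z)=-J_{\mu-1}(z)$. Applying $F^*$ and Lemma 2.3, we find

$$(2.13)\qquad F^*g_k=(-1)^{m-1}\frac{Q\varphi}{J_{\mu-1}(z)}.$$

The functions $\psi_j(s)=s^{\alpha/2}P_j^{(0,\alpha)}(2s-1)$, $0\le j<m$, form an orthogonal basis of $U\mathcal E_{\mathbf p}$, with $\int_0^1\psi_j^2ds=1/(\alpha+2j+1)$. Rodrigues' formula reads

$$s^{\alpha/2}\psi_j(s)=\frac{(-1)^j}{j!}\frac{d^j}{ds^j}\big\{s^{\alpha+j}(1-s)^j\big\}.$$

After $j$ integrations by parts, it shows that $\int_0^1\psi_j(s)s^{n+\alpha/2}ds$ vanishes for $n<j$, and equals $n!\,\Gamma(n+\alpha+1)/\{(n-j)!\,\Gamma(n+\alpha+j+2)\}$ for $n\ge j$. Summing over $n$ with the coefficients of (1.2) gives

$$\int_0^1\psi_j\varphi\,ds=(-1)^j\,\frac2z\,J_{\alpha+2j+1}(z).$$

For $j=m-1$, this is a multiple of $J_\mu(z)=0$. Hence

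$$Q\varphi=\varphi-\frac2z\sum_{j=0}^{m-2}(-1)^j(\alpha+2j+1)J_{\alpha+2j+1}(z)\,\psi_j.$$

Finally, $U^{-1}$ amounts to setting $s=t^{1/\nu}$ and multiplying by $\nu^{-1/2}t^H$, where $H=\frac1{2\nu}-\frac12$. By (2.11) and (2.13), we obtain (1.11), up to the immaterial sign $(-1)^{m-1}$. □

*Proof of Theorem 1.5.* Theorem 1.4 shows that (c) implies (a), and Fact 1.1 that (a) implies (b).

Assume (b), and set $\beta=\frac12(\mu+1)$. The process $Z$ of Lemma 2.4 and the process of Lemma 2.5 then have the same eigenvalues in $L$. By (2.8), they have the same covariance. Thus (2.12) equals $\sigma^2/\{2\pi(\tau^2+\beta^2)\}$ as a rational function of $\tau$. Letting $\tau\to\infty$ gives $\sigma=\nu$. With $y=-\tau^2$, we obtain the polynomial identity

$$(2.14)\qquad(y-\beta^2)\prod_{j=1}^m(y-c_j^2)=(y-b^2)\prod_{j=1}^m\big(y-(c_j+1)^2\big).$$

If $b^2=\beta^2$, comparing the sums of the roots gives $\sum_j(2c_j+1)=0$. This is impossible, since $\operatorname{Re}c_j>-\frac12$. Hence $b^2$ is one of the $c_j^2$. After reordering, $c_1=\pm b$, and in particular $c_1$ is real.

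Cancel the factor $y-b^2$. What remains is (2.14) for $c_2,\dots,c_m$, with $c_1+1$ in place of $b$. If $m\ge2$, the same argument gives $c_2=\pm(c_1+1)$, after reordering. The minus sign is excluded, because $c_1+1>\frac12$ and $\operatorname{Re}c_2>-\frac12$. By induction, $c_j=c_1+j-1$ for all $j$.

By (1.6), $p_j=H+c_j/\nu$. Thus (1.8) holds, with $p=0$ if $c_1=-b$, and $p=2H=1+2\gamma$ if $c_1=b$. In the second case, admissibility requires $\gamma>-\frac34$. This is (c). □

*Proof of Theorem 1.1.* For $\gamma>-\frac12$, all the exponents in family (II) are positive. A list containing $0$ therefore satisfies condition (c) of Theorem 1.5 if and only if it belongs to family (I). In that case $\mu=\nu+2m-2$, and (1.4) follows from (1.10) and (1.12). □

### 2.4. Proof of Proposition 1.1

Here $H>0$, and $X_\gamma$ has covariance $(s\wedge t)^{2H}/(2H)$. Its covariance operator $T$ can be written as

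$$Tf(t)=\frac{t^{2H}}{2H}\int_0^1f(s)ds-Vf(t),\qquad Vf(t)=\frac1{2H}\int_0^t\big(t^{2H}-s^{2H}\big)f(s)ds.$$

The covariance operator of $\Sigma_{\mathbf p}X_\gamma$ is $\Sigma_{\mathbf p}T\Sigma_{\mathbf p}$. A function $f$ belongs to its eigenspace for $\lambda>0$ if and only if $f\perp\mathcal E_{\mathbf p}$ and $\lambda f-Tf\in\mathcal E_{\mathbf p}$. As $\mathcal E_{\mathbf p}$ contains the constants, the first condition gives $Tf=-Vf$, and the second becomes $(I+\lambda^{-1}V)f\in\mathcal E_{\mathbf p}$.

Since $V$ is a Volterra operator with bounded kernel, $I+\lambda^{-1}V$ is inverted by its Neumann series. From

$$Vt^p=\frac{\nu^2\,t^{p+1/\nu}}{(\nu p+\nu)(\nu p+1)},$$

we get $(I+\lambda^{-1}V)^{-1}t^{p_j}=f_j(\cdot;\lambda)$. These $m$ functions are thus linearly independent, and the eigenspace consists of the combinations $\sum_ja_jf_j(\cdot;\lambda)$ with $N(\lambda)a=0$. Simplicity and the normalization follow from Theorem 1.3. □
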